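\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Lim}{Lim}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\begin{document}

\title{A Short Proof of the Formulas for Optimum Overflow Thresholds in Variable-Length Source Coding with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable-length coding without the prefix condition is studied for general sources on a countable alphabet. The error probability may be asymptotically as large as $\varepsilon$ and the overflow probability as large as $\delta$, where $\varepsilon+\delta<1$. Nomura and Yagi have determined the optimum overflow threshold in this problem, to the first and second order, in both the ordinary and the optimistic sense. We give one short, self-contained proof of all these formulas. For the direct part, we list the improbable source sequences in any order and cut the list once: the first piece is given up and the second is allowed to overflow. For the converse part, we use the classical counting bound of fixed-length coding. The proof applies to every family of thresholds $b_n+uc_n$ with $c_n\to\infty$.
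\end{abstract}

\begin{IEEEkeywords}
Error probability, general source, information spectrum, overflow probability, variable-length source coding.
\end{IEEEkeywords}

\section{Introduction}
A variable-length source code can be judged by its mean codeword length or by its overflow probability, which is the probability that the codeword is longer than a prescribed threshold. For codes without error, Merhav \cite{Merhav} and Uchida and Han \cite{UH} have studied the exponential decay of the overflow probability. Nomura, Matsushima and Hirasawa \cite{NMH} and Kontoyiannis and Verd\'u \cite{KV} have treated the case where it is bounded by a constant. For codes with errors, the mean codeword length has been analyzed by Han \cite{Han}, Koga and Yamamoto \cite{KY}, and Kostina, Polyanskiy and Verd\'u \cite{KPV}.

Here we are concerned with codes that have both an error allowance $\varepsilon$ and an overflow allowance $\delta$, with $\varepsilon+\delta<1$. For general sources on a countable alphabet, Nomura and Yagi \cite{NY} have expressed the optimum threshold by a quantity $G_{\varepsilon,\delta}$ defined through an optimization over sets. They have then identified $G_{\varepsilon,\delta}$ with a quantile $\overline H_{\varepsilon+\delta}$ of the information spectrum, which is also the optimum rate of fixed-length codes with error $\varepsilon+\delta$ \cite{Han,Hayashi}. Their proof has two stages, from codes to $G_{\varepsilon,\delta}$ and from $G_{\varepsilon,\delta}$ to $\overline H_{\varepsilon+\delta}$, and each stage needs an argument in each direction.

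We prove the same identities in one stage, by comparing both the codes and the optimization directly with the spectrum. One cut of the set of improbable sequences yields both a good code and a good feasible set for the optimization. Conversely, a good code and a good feasible set each yield a small set of large probability, so one counting bound handles both. No earlier coding theorem is used.

Apart from \cite{NY}, the closest works are those of Saito and Matsushima \cite{SM} and Saito, Yagi and Matsushima \cite{SYM}, which are based on the smooth max entropy. The proofs are compared in Section V. Our individual tools are known. Giving short words to a good set and arbitrary words to its complement is the usual passage from fixed-length to variable-length codes \cite{UH,NMH}, \cite[Theorem 3.1]{Nomura}. Sending the discarded sequences to one shortest word, and stopping a partial sum within one term of its target, are used in \cite{KPV,SYM,NY}, where the sequences are sorted by probability before the sum is cut. The counting bound is that of \cite[Lemma 1.3.2]{Han} and \cite[Theorem 3]{KV}. Our contribution is to combine these tools so that the other steps of the earlier proofs become unnecessary.

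Section II fixes the setting and recalls the result of \cite{NY}. Section III gives two finite blocklength bounds, and Section IV deduces the formulas from them. Section V concludes.

\section{Variable-Length Coding with Errors}
\subsection{Problem Setting}
A general source ${\bf X}=\{X^n\}_{n=1}^\infty$ is an arbitrary sequence of random variables, where $X^n$ takes values in ${\cal X}^n$ and ${\cal X}$ is finite or countably infinite. We write $P_n$ for the distribution of $X^n$. Let ${\cal U}^\ast$ be the set of nonempty finite words over $\{1,\dots,K\}$, $K\ge2$. All logarithms have base $K$, and $-\log0=+\infty$.

A code is a pair of maps $\varphi_n:{\cal X}^n\to{\cal U}^\ast$ and $\psi_n:{\cal U}^\ast\to{\cal X}^n$, with no prefix condition. With $l(\cdot)$ denoting word length, its error probability and overflow probability are
\[
\varepsilon_n:=\Pr\{\psi_n(\varphi_n(X^n))\ne X^n\},\qquad
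\delta_n(t):=\Pr\{l(\varphi_n(X^n))>t\}.
\]
We fix real numbers $b_n$ and positive numbers $c_n\to\infty$, and consider the thresholds
\[
\eta_n(u):=b_n+uc_n\qquad(u\in\mathbb R).
\]
The \emph{first-order} problem is the case $\eta_n(u)=nu$. The \emph{second-order} problem at rate $R\ge0$ is the case $\eta_n(u)=nR+u\sqrt n$.

We also fix one of two scenarios, which determines the meaning of the symbol $\Lim$ and of the word \emph{often}:
\begin{center}
\begin{tabular}{l|l|l}
scenario & $\Lim$ & ``often''\\ \hline
ordinary & $\limsup_{n\to\infty}$ & for all sufficiently large $n$\\
optimistic & $\liminf_{n\to\infty}$ & for infinitely many $n$
\end{tabular}
\end{center}
In either scenario, $\Lim a_n\le a$ holds if and only if, for every $\nu>0$, we often have $a_n\le a+\nu$. Discarding finitely many $n$ does not affect whether a statement holds often.

\begin{definition}[$(\varepsilon,\delta)$-optimum threshold]
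A real number $u$ is \emph{achievable} if there is a sequence of codes such that, for every $\nu>0$, the statement
\[
\varepsilon_n\le\varepsilon+\nu\quad\mbox{and}\quad\delta_n(\eta_n(u))\le\delta+\nu
\]
holds often. The infimum of the achievable $u$ is denoted by $T_{\varepsilon,\delta}$.
\end{definition}

Infima over $u$ are taken in $[-\infty,+\infty]$, with $\inf\emptyset=+\infty$. In the notation of \cite{NY}, the first- and second-order versions of $T_{\varepsilon,\delta}$ are $R(\varepsilon,\delta|{\bf X})$ and $L(\varepsilon,\delta,R|{\bf X})$ in the ordinary scenario, and $R^\ast(\varepsilon,\delta|{\bf X})$ and $L^\ast(\varepsilon,\delta,R|{\bf X})$ in the optimistic one.

\subsection{Previous Results}
For $\alpha\in[0,1)$ and $t\in\mathbb R$, put
\begin{align*}
F_n(t)&:=P_n\{{\bf x}\in{\cal X}^n: -\log P_n({\bf x})>t\},\\
g_n(\alpha,t)&:=\inf_{A:\,P_n(A)\ge1-\alpha}P_n\left\{{\bf x}\in A: -\log\frac{P_n({\bf x})}{P_n(A)}\ge t\right\},\\
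h_n(\alpha,t)&:=\inf_{A:\,P_n(A)\ge1-\alpha}P_n\{{\bf x}\in A: -\log P_n({\bf x})\ge t\},
\end{align*}
where $A$ ranges over subsets of ${\cal X}^n$. The three source quantities in \cite{NY} are
\begin{align}
G_{\varepsilon,\delta}&:=\inf\Big\{u \;\Big|\; \lim_{\nu\downarrow0}\Lim g_n(\varepsilon+\nu,\eta_n(u))\le\delta\Big\},\label{eq:G}\\
\tilde H_{\varepsilon,\delta}&:=\inf\{u \mid \Lim h_n(\varepsilon,\eta_n(u))\le\delta\},\\
\overline H_\gamma&:=\inf\{u \mid \Lim F_n(\eta_n(u))\le\gamma\}.
\end{align}
For $\varepsilon+\delta<1$, Nomura and Yagi have shown $T_{\varepsilon,\delta}=G_{\varepsilon,\delta}=\tilde H_{\varepsilon,\delta}=\overline H_{\varepsilon+\delta}$ in the ordinary first-order problem \cite[Theorems 4.1 and 4.2]{NY}. They have also shown $T_{\varepsilon,\delta}=G_{\varepsilon,\delta}=\overline H_{\varepsilon+\delta}$ in the ordinary second-order problem \cite[Theorems 5.1 and 5.2]{NY} and in the two optimistic problems \cite[Theorems 6.1 and 6.3]{NY}. These six theorems are special cases of Theorem \ref{th:main} below.

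\section{Finite Blocklength Bounds}
In this section $n$ is fixed. We use twice the fact that a probability distribution has at most $K^t$ points of probability $K^{-t}$ or more.

\begin{theorem}[Direct bound]\label{th:direct}
Let $\varepsilon\in[0,1)$, $t\ge0$ and $\Delta:=\max\{0,\,F_n(t)-\varepsilon+K^{-t}\}$. Then $h_n(\varepsilon,t+1)\le\Delta$, and there is a code with $\varepsilon_n\le\varepsilon$ and $\delta_n(t+1)\le\Delta$.
\end{theorem}
\begin{IEEEproof}
Let $J:=\{{\bf x}:P_n({\bf x})<K^{-t}\}$, so that $P_n(J)=F_n(t)$. If $P_n(J)\le\varepsilon$, set $E:=J$. Otherwise list $J$ in any order, and let $E$ consist of the elements that precede the first one at which the cumulative probability exceeds $\varepsilon$. That element has probability less than $K^{-t}$, so $P_n(E)>\varepsilon-K^{-t}$. In both cases
\begin{equation}\label{eq:cut}
P_n(E)\le\varepsilon,\qquad P_n(J\setminus E)\le\Delta .
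\end{equation}
The choice $A=E^c$ now gives $h_n(\varepsilon,t+1)\le\Delta$.

Since $|J^c|\le K^t$, we can give the elements of $J^c$ distinct words of length $\lfloor t\rfloor+1$. Give the elements of $J\setminus E$ distinct longer words, and send all of $E$ to the one-letter word $1$. This encoder is injective on $E^c$, and we let the decoder invert it there. Errors occur only on $E$, and lengths above $t+1$ occur only on $J\setminus E$. Hence (\ref{eq:cut}) gives the claim.
\end{IEEEproof}

\begin{theorem}[Converse bound]\label{th:converse}
Let $\alpha\in[0,1)$, $\beta\ge0$ and $t\in\mathbb R$. Suppose that either (a) some code has $\varepsilon_n\le\alpha$ and $\delta_n(t)\le\beta$, or (b) $g_n(\alpha,t)<\beta$. Then, for every $s>0$,
\[
F_n(t+s)\le\alpha+\beta+K^{1-s}.
\]
\end{theorem}
\begin{IEEEproof}
In case (a), let $S$ be the set of correctly decoded sequences whose codewords have length at most $t$. These codewords are distinct, so $|S|\le\sum_{1\le i\le t}K^i\le K^{t+1}$. In case (b), take a set $A$ witnessing $g_n(\alpha,t)<\beta$, and let $S:=\{{\bf x}\in A:P_n({\bf x})/P_n(A)>K^{-t}\}$, so that $|S|\le K^t$. In both cases $P_n(S^c)\le\alpha+\beta$ by the union bound. Every sequence counted in $F_n(t+s)$ has probability less than $K^{-t-s}$, and therefore
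\[
F_n(t+s)\le P_n(S^c)+|S|K^{-t-s}\le\alpha+\beta+K^{1-s},
\]
as claimed.
\end{IEEEproof}

\section{$(\varepsilon,\delta)$-Optimum Threshold}
\subsection{General Formula}
It remains to let $n$ tend to infinity in the two bounds.

\begin{theorem}[$(\varepsilon,\delta)$-optimum threshold]\label{th:main}
Let ${\bf X}$ be a general source on a countable alphabet, let $\varepsilon,\delta\ge0$ with $\varepsilon+\delta<1$, and let $\eta_n(u)=b_n+uc_n$ with $0<c_n\to\infty$. In both the ordinary and the optimistic scenario,
\[
T_{\varepsilon,\delta}=G_{\varepsilon,\delta}=\tilde H_{\varepsilon,\delta}=\overline H_{\varepsilon+\delta}.
\]
\end{theorem}
\begin{IEEEproof}
The function $g_n$ is nonincreasing in its first argument, and $g_n\le h_n$ because $P_n(A)\le1$. Thus $G_{\varepsilon,\delta}\le\tilde H_{\varepsilon,\delta}$, and it is enough to prove
\begin{equation}\label{eq:goal}
\max\{T_{\varepsilon,\delta},\tilde H_{\varepsilon,\delta}\}\le\overline H_{\varepsilon+\delta}\le\min\{T_{\varepsilon,\delta},G_{\varepsilon,\delta}\}.
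\end{equation}

(Direct Part:) Suppose that $\Lim F_n(\eta_n(u))\le\varepsilon+\delta$, and let $v>u$. Put
\[
t_n:=\eta_n(v)-1=\eta_n(u)+(v-u)c_n-1 .
\]
If $t_n\ge0$, use the code of Theorem \ref{th:direct} with $t=t_n$. Otherwise use any error-free code. Then $\varepsilon_n\le\varepsilon$ for every $n$.

Let $0<\nu<1-\varepsilon-\delta$. We often have $F_n(\eta_n(u))\le\varepsilon+\delta+\nu<1$. This forces $\eta_n(u)\ge0$, because $F_n(t)=1$ for $t<0$. Since $c_n\to\infty$, all but finitely many of these $n$ satisfy $t_n\ge\eta_n(u)\ge0$ and $K^{-t_n}\le\nu$. As $F_n$ is nonincreasing, Theorem \ref{th:direct} shows that often
\[
\delta_n(\eta_n(v))\le\delta+2\nu\quad\mbox{and}\quad h_n(\varepsilon,\eta_n(v))\le\delta+2\nu .
\]
The codes do not depend on $\nu$, so $T_{\varepsilon,\delta}\le v$ and $\tilde H_{\varepsilon,\delta}\le v$. Taking the infimum over $v$ and $u$ gives the left inequality of (\ref{eq:goal}).

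(Converse Part:) Suppose that $u$ is achievable, or that $u$ satisfies the condition in (\ref{eq:G}). Let $v>u$ and $0<\nu<1-\varepsilon$. In the second case, the monotonicity of $g_n$ gives $\Lim g_n(\varepsilon+\nu,\eta_n(u))\le\delta$. Hence hypothesis (a) of Theorem \ref{th:converse} in the first case, and hypothesis (b) in the second, often holds with $\alpha=\varepsilon+\nu$, $\beta=\delta+\nu$ and $t=\eta_n(u)$. Taking $s=(v-u)c_n$, we often have
\[
F_n(\eta_n(v))\le\varepsilon+\delta+2\nu+K^{1-(v-u)c_n}.
\]
The last term tends to $0$ and $\nu$ is arbitrarily small, so $\overline H_{\varepsilon+\delta}\le v$. Taking the infimum over $v$ and $u$ gives the right inequality of (\ref{eq:goal}).
\end{IEEEproof}

\subsection{Relation to Fixed-Length Coding}
The same cut explains, at each blocklength, why only the sum $\varepsilon+\delta$ matters. The following observation is not needed for Theorem \ref{th:main}.

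\begin{remark}
Assume $0<\varepsilon+\delta<1$. Let $m$ be the smallest size of a set $S$ with $P_n(S^c)\le\varepsilon+\delta$, which is the smallest size of a fixed-length code with error at most $\varepsilon+\delta$. Let $W$ be the number of words of length at most $t$. Then a code with $\varepsilon_n\le\varepsilon$ and $\delta_n(t)\le\delta$ exists if $W\ge m+1$, and only if $W\ge m$.

Necessity follows from the set $S$ in case (a) of Theorem \ref{th:converse}. For sufficiency, take $S$ of size $m$ and cut $J:=S^c$ as in Theorem \ref{th:direct}. If $E\ne J$, add to $S$ the element at which the cumulative probability first exceeds $\varepsilon$. The sequences outside $S\cup E$ now have total probability at most $\delta$. Give them distinct words longer than $t$, give the elements of $S$ distinct words of length at most $t$, and send $E$ to the word $1$.

The corresponding estimate for deterministic codes in \cite[Section III-C]{SYM}, which also covers lossy coding, has $m+2$ in place of $m+1$.
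\end{remark}

\section{Concluding Remarks}
We have obtained the first-order, second-order and optimistic formulas of \cite{NY}, for general sources and $\varepsilon+\delta<1$, from one cut, one counting bound and one passage to the limit.

Several steps of the original proof are no longer needed. The direct part in \cite{NY} selects near-minimizers $A_n$, builds a code whose lengths match the conditional distribution on $A_n$, and bounds its overflow by a separate counting argument. It gives error $\varepsilon+\nu$ for each $\nu>0$, so a diagonal argument is still required to obtain one sequence of codes. Our code is explicit and has error at most $\varepsilon$ for every $n$. The second stage in \cite{NY} removes the normalization by $P_n(A)$ (Lemma 4.1 there), exchanges the limit in $\nu$ with the infimum over rates (Lemma 4.2), and proves two further inequalities (Theorem 4.2). Here its conclusion comes from the same two bounds that prove the coding theorem.

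The other known route passes through the smooth max entropy \cite{SM,SYM}. The deterministic code in \cite{SYM}, designed for the more general lossy problem on finite alphabets, orders the reproduction symbols by probability and compares three stopping indices. To reach $\overline H_{\varepsilon+\delta}$ by this route one must add the relation between the smooth max entropy and the spectrum \cite{Uyematsu}, and to reach $G_{\varepsilon,\delta}$ one must add the second stage of \cite{NY}. The proof above needs neither addition and does not sort the sequences.

\begin{thebibliography}{99}
\bibitem{Merhav}
N.~Merhav, ``Universal coding with minimum probability of codeword length overflow,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~3, pp.~556--563, 1991.

\bibitem{UH}
O.~Uchida and T.~S. Han, ``The optimal overflow and underflow probabilities of variable-length coding for the general source,'' \emph{IEICE Trans. Fundamentals}, vol.~E84-A, no.~10, pp.~2457--2465, 2001.

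\bibitem{NMH}
R.~Nomura, T.~Matsushima, and S.~Hirasawa, ``A note on the $\varepsilon$-overflow probability of lossless codes,'' \emph{IEICE Trans. Fundamentals}, vol.~E90-A, no.~12, pp.~2965--2970, 2007.

\bibitem{KV}
I.~Kontoyiannis and S.~Verd\'u, ``Lossless data compression at finite blocklengths,'' arXiv:1212.2668, 2012.

\bibitem{Han}
T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Berlin: Springer, 2003.

\bibitem{KY}
H.~Koga and H.~Yamamoto, ``Asymptotic properties on codeword lengths of an optimal FV code for general sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1546--1555, 2005.

\bibitem{KPV}
V.~Kostina, Y.~Polyanskiy, and S.~Verd\'u, ``Variable-length compression allowing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~8, 2015; arXiv:1402.0608.

\bibitem{NY}
R.~Nomura and H.~Yagi, ``Optimum overflow thresholds in variable-length source coding allowing non-vanishing error probability,'' arXiv:1810.07863, 2018.

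\bibitem{Hayashi}
M.~Hayashi, ``Second-order asymptotics in fixed-length source coding and intrinsic randomness,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, 2008; arXiv:cs/0503089.

\bibitem{SM}
S.~Saito and T.~Matsushima, ``Threshold of overflow probability in terms of smooth max-entropy for variable-length compression allowing errors,'' in \emph{Proc. Int. Symp. Information Theory and Its Applications (ISITA)}, 2016.

\bibitem{SYM}
S.~Saito, H.~Yagi, and T.~Matsushima, ``Variable-length lossy compression allowing positive overflow and excess distortion probabilities,'' arXiv:1701.01800.

\bibitem{Nomura}
R.~Nomura, ``Overflow probability of variable-length codes with codeword cost,'' arXiv:1310.2001, 2013.

\bibitem{Uyematsu}
T.~Uyematsu, ``A new unified method for fixed-length source coding problems of general sources,'' \emph{IEICE Trans. Fundamentals}, vol.~E93-A, no.~11, 2010.
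\end{thebibliography}

\end{document}
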